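\documentclass{ifacconf}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\oT}{\mathbf{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\d}{\mathrm{d}}
\newtheorem{definition}[thm]{Definition}

\begin{document}
\begin{frontmatter}

\title{Inelastic impacts as a singular limit of funnel control with input filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the derivative-free funnel controller of Dennstädt, Schaa and Berger as its design parameter $\hat\theta$ tends to infinity. The plant has relative degree two and a symmetric positive definite gain, and satisfies an energy inequality. The funnel function has a bounded second derivative. We prove that the closed loop converges, along subsequences and on bounded time intervals, to a motion that is uncontrolled inside the funnel and meets the funnel boundary as a frictionless, perfectly inelastic wall. Every impact produces an input pulse of height of order $\hat\theta^2$ and a rebound of order $\sqrt{\log\hat\theta}/\hat\theta$, and we find both constants. Symmetry is necessary: for every non-symmetric constant gain with positive definite symmetric part, the velocity of the double integrator diverges for suitable initial data. The convergence extends to higher relative degree if the second filter radius tends to zero.
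\end{abstract}

\end{frontmatter}

\section{Introduction}

\emph{Funnel control} goes back to \cite{IRS02}. It keeps the tracking error of an unknown system within a prescribed boundary by raising a gain near that boundary, see the survey by \cite{BIR25}. For relative degree above one, the standard designs need output derivatives. These can be avoided by backstepping \citep{IRT07} or by a pre-compensator \citep{BR18}. Velocity-free designs for Euler--Lagrange systems are given by \cite{PJ26} and \cite{GPK26}. A particularly simple solution is the input filter of \cite{DSB25}, which \cite{SB26} extended to arbitrary relative degree.

Apart from the funnel and an initial value, the controller of \cite{DSB25} has one parameter: the radius $\hat\theta$ within which the filter state follows a virtual input. The feasibility theorem treats all values of $\hat\theta$ alike. The accompanying simulation does not, since it shows pronounced input peaks for the larger values. Moreover, the bounds in the proof diverge with $\hat\theta$. We therefore ask: \emph{what does this controller become when $\hat\theta$ is large?} Its feedback law tends to zero pointwise, yet no trajectory may leave the funnel.

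The answer is the \emph{inelastic impact dynamics} of \cite{Mor85}. We assume a symmetric gain, an energy inequality and a funnel function with bounded second derivative. For symmetric gains, the energy inequality holds for all systems of \cite{DSB25}. It also holds for Euler--Lagrange systems. In every subsequential limit, the input vanishes inside the funnel. At the boundary it removes exactly the normal velocity, and during contact it supplies exactly the constraint force (Theorem~\ref{Thm:Limit}). Theorem~\ref{Thm:Pulse} gives the precise size of the input peaks and of the rebound. Theorem~\ref{Thm:Sym} shows that symmetry of the gain, which feasibility does not require \citep{SB26}, is necessary for the limit.

The closest results belong to \emph{nonsmooth mechanics}. \cite{PS93,PS01} and \cite{Sch01} obtain impact laws from stiff spring--damper penalties, the inelastic law arising in the over-damped case. These forces contain the velocity and act only after the constraint has been violated. The lubrication force of \cite{Mau07} acts from the inside, but it also contains the velocity, and its limit is adhesive. Our compactness argument is the usual one in this field, see \cite{MM93}. The new ingredient is an estimate showing that the filter returns almost no momentum after an impact.

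Related limits occur for \emph{control barrier functions}. \cite{DCH24} use them to approximate first-order projected dynamics, given the model and the state. The model-free safety filter of \cite{LKD26} uses output derivatives and restricts them inside the funnel. To our knowledge, the present result is the first in which Moreau's law is produced by a feedback that measures only position, knows neither inertia nor forces, and never lets the output reach the constraint.

\subsubsection{Nomenclature:}
$\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Euclidean inner product and norm. $\mathcal C^k$, $L^\infty$ and $W^{k,\infty}$ have their usual meaning. For a function $w$ of bounded variation, $w(t\pm)$ are the one-sided limits. The Dirac measure at $t$ is $\delta_t$. Measures converge \emph{vaguely} if their integrals against continuous functions of compact support converge.

\section{Problem formulation}

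\subsection{System class}

We study systems
\begin{equation}\label{eq:Sys}
\ddot y=p(y,\dot y)+f\big(\oT(y,\dot y)\big)+\Gamma(y)u
\end{equation}
with $y(t),u(t)\in\R^m$ and a given $\mathcal C^1$ initial trajectory on $[0,t_0]$, or given $y(0),\dot y(0)$ if $t_0=0$. Here $p$ is locally Lipschitz, $f$ is continuous, and $\Gamma\in\mathcal C^1(\R^m,\R^{m\times m})$ has a positive definite symmetric part at every point. The operator $\oT$ is as in \citet[Def.~1]{DSB25}: it is causal and locally Lipschitz, and a bound on its first argument implies a bound on its values.

\begin{definition}
System \eqref{eq:Sys} satisfies the \emph{energy condition} (E) if $M:=\Gamma^{-1}$ is symmetric and, for each bounded set $B\subset\R^m$, there is $C>0$ such that
\begin{align*}
\|p(y,z)\|&\le C(1+\|z\|^2),\\
\ip{z}{M(y)p(y,z)}+\tfrac12\ip{z}{(M'(y)z)z}&\le C(1+\|z\|^2)
\end{align*}
for all $y\in B$ and $z\in\R^m$.
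\end{definition}

Condition (E) holds if $p$ is linear and $\Gamma$ is constant and symmetric, which is the setting of \cite{DSB25}. It also holds for Euler--Lagrange systems with inertia matrix $M$, because the cubic terms in the second line cancel.

\subsection{Controller}

Fix $\yr\in W^{2,\infty}([t_0,\infty),\R^m)$ and $\phi\in W^{2,\infty}([t_0,\infty),\R)$ with $\inf\phi>0$. Put $e:=y-\yr$ and assume $\phi(t_0)\|e(t_0)\|<1$. We abbreviate $h:=\hat\theta$. The controller of \cite{DSB25} is
\begin{equation}\label{eq:FC}
\boxed{\begin{aligned}
\dot\xi&=-\xi+u,\qquad \xi(t_0)=\xi^0,\\
\theta&=\xi+\frac{e}{1-\phi^2\|e\|^2},\qquad
u=\frac{-\theta}{h^2-\|\theta\|^2}.
\end{aligned}}
\end{equation}
The value $\xi^0$ is arbitrary but independent of $h$, so $\|\theta(t_0)\|<h/2$ for large $h$.

As in \citet[Thm.~4, Step~1]{DSB25}, which rests on \cite{IR09}, maximal solutions exist. The closure of the graph of a maximal solution is not a compact subset of the domain $\{\phi\|e\|<1,\ \|\theta\|<h\}$. For each large $h$ we fix a maximal solution $(y_h,\xi_h)$, with input $u_h$. Since $y_h$ stays in the funnel,
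\[
d_h:=f\big(\oT(y_h,\dot y_h)\big)
\]
is essentially bounded, uniformly in $h$.

\subsection{Limit problem}

For a trajectory $y$ with internal force $d$, define
\begin{gather*}
q:=\phi e,\qquad w:=\ip{q}{\dot q},\qquad \gamma:=\ip{q}{\Gamma(y)q},\\
g:=\ddot\phi e+2\dot\phi\dot e+\phi\big(p(y,\dot y)+d-\ddot y_{\mathrm{ref}}\big),\\
a:=\|\dot q\|^2+\ip{q}{g}.
\end{gather*}
The funnel becomes the ball $\|q\|<1$, and \eqref{eq:Sys} yields
\begin{equation}\label{eq:q}
\ddot q=g+\phi\Gamma(y)u,\qquad \dot w=a+\phi\ip{q}{\Gamma(y)u}.
\end{equation}

\begin{definition}\label{Def:Motion}
An \emph{inelastic motion} with internal force $d\in L^\infty$ is a pair $(y,\mu)$. The function $y$ is locally Lipschitz and has the given initial position and velocity, $\dot y$ has locally bounded variation, and $\mu$ is a non-negative Radon measure. Moreover:
\begin{itemize}
\item[(a)] $\|q\|\le1$, and $\mu$ is concentrated on the \emph{contact set} $Z:=\{t:\|q(t)\|=1\}$;
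\item[(b)] $\ddot y=p(y,\dot y)+d-\Gamma(y)q\,\mu$ in the sense of distributions;
\item[(c)] $w(t+)=0$ for all $t\in Z$.
\end{itemize}
\end{definition}

For $t\in Z$, the vector $q(t)$ is the outer unit normal, and
\[
v(t):=w(t-)/\phi(t)\ge0
\]
is the speed at which $\|e\|$ approaches $1/\phi$. We call $t\in Z$ an \emph{impact time} if $v(t)>0$. By (b), the derivative of $w$ is the measure $a\,\d t-\phi\gamma\mu$. The non-atomic part of the derivative of a function of bounded variation vanishes on each level set \cite[Sec.~3.9]{AFP00}. Hence (c) gives
\begin{gather}
\mu=\frac{a}{\phi\gamma}\,\mathbf 1_Z\,\d t+\sum_{t\in Z}\frac{v(t)}{\gamma(t)}\,\delta_t,\label{eq:mu}\\
\dot y(t+)=\dot y(t-)-\frac{v(t)}{\gamma(t)}\,\Gamma(y(t))q(t),\quad t\in Z.\label{eq:jump}
\end{gather}
For symmetric $\Gamma$, formula \eqref{eq:jump} projects $\dot y(t-)$ onto the admissible velocities in the kinetic metric $M$. This is Moreau's law. Both formulas involve the model and the velocity, neither of which is available to \eqref{eq:FC}.

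\section{Limit behaviour of the controller}

Our first theorem identifies the limit. Set $\eps_h:=\sqrt{\log h}/h$.

\begin{thm}\label{Thm:Limit}
Let \eqref{eq:Sys} satisfy (E). Then:
\begin{itemize}
\item[(i)] For every $T>t_0$ there is $C>0$ such that, for all large $h$, the solution exists on $[t_0,T]$, satisfies $\|\dot y_h\|+\|\xi_h\|\le C$ there, and
\[
\int_{t_0}^T\!\|u_h\|\,\d t\le C,\quad
\int_{t_0}^T\!\max\{\ip{u_h}{\dot q_h},0\}\,\d t\le C\eps_h.
\]
\item[(ii)] Every sequence $h\to\infty$ has a subsequence along which $y_h\to y$ locally uniformly, $\dot y_h\to\dot y$ almost everywhere, $d_h\to d$ weakly$^*$ in $L^\infty$ on bounded intervals, and
\[
u_h\,\d t\to-q\,\mu,\qquad \|u_h\|\,\d t\to\mu\qquad\text{vaguely}.
\]
Here $(y,\mu)$ is an inelastic motion on $[t_0,\infty)$ with internal force $d$.
\item[(iii)] Along this subsequence, $u_h=O(h^{-2})$ uniformly on compact sets disjoint from $Z$.
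\end{itemize}
\end{thm}

\begin{pf}
Fix $T>t_0$ and $N>0$. Steps~1--3 concern solutions with $\|\dot q_h\|\le N$ on an interval $[t_0,t_1]\subset[t_0,T]$. They do not use (E). Constants $c,C>0$, constants in $O(\cdot)$ and the meaning of ``large $h$'' may depend on the data, $T$ and $N$, but not on $h$ or $t_1$. We drop the index $h$ where possible and write
\begin{gather*}
\rho:=1/\phi,\qquad k:=(1-\|q\|^2)^{-1},\qquad \sigma:=\|\theta\|,\\
U:=\|u\|=\frac{\sigma}{h^2-\sigma^2},\qquad \cL:=\{t:\sigma(t)\ge h/2\}.
\end{gather*}
The functions $y,\dot y,g,a,w$ are $O(1)$. Outside the layer $\cL$ we have $U\le1/h$.

\noindent\emph{Step 1}: We bound $\xi$ and $\int U$ and derive equations for $w$ and $\sigma$. From $\theta=\xi+\rho kq$ and $k(1-\|q\|)\le1$ we get
\begin{equation}\label{eq:geo}
|\rho k-\sigma|\le\|\xi\|+\rho,\qquad \|\theta-\sigma q\|\le2\|\xi\|+\rho.
\end{equation}
Further, $\sigma/k\le\|\xi\|+\rho$ and
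\[
(h^2-\sigma^2)^{-1}=(1+\sigma U)/h^2\le(1+U)/h.
\]
Therefore
\begin{equation}\label{eq:defect}
\|u+Uq\|+U(1-\|q\|^2)\le C(1+\|\xi\|)\frac{1+U}{h}.
\end{equation}
Since $\gamma\ge c\|q\|^2$, it follows from \eqref{eq:q} and \eqref{eq:defect} that $\dot w\le C-cU$ for large $h$, as long as $\|\xi\|\le\sqrt h$. Integration gives $\int U\le C$ up to that time. The filter satisfies
\begin{equation}\label{eq:filter}
\xi\in\mathcal C^1,\qquad\|\dot\xi-u\|\le C(1+\|\xi\|),
\end{equation}
so Gronwall's lemma gives $\|\xi\|\le C$. For large $h$ the level $\sqrt h$ is thus never reached, and on all of $[t_0,t_1]$
\begin{gather}
\|\xi\|\le C,\quad \dot w\le C,\quad \int_{t_0}^{t_1}\!\big(U+\|\ddot q\|+|\dot w|\big)\d t\le C,\label{eq:bounds}\\
\dot w=a-\phi\gamma U+O\big((1+U)/h\big).\label{eq:w}
\end{gather}
Where $\sigma>0$, put $\nu:=\theta/\sigma$. As $\dot k=2k^2w$, the function $\sigma$ is continuously differentiable there, with
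\begin{equation}\label{eq:sigmaexact}
\dot\sigma=-U+\ip{\nu}{\dot\xi-u+k\dot e+2\rho k^2wq}.
\end{equation}
On $\cL$, \eqref{eq:geo} gives $k=\phi\sigma+O(1)$ and $\ip{\nu}{q}=1+O(1/h)$. Hence
\begin{equation}\label{eq:sigma}
\dot\sigma=2\phi\sigma^2w-U+O(h)\qquad\text{on }\cL.
\end{equation}
In particular, $\sigma$ and $U$ decrease whenever $U>Ch^2$. Thus
\begin{equation}\label{eq:compact}
U\le Ch^2,\qquad k\le Ch\qquad\text{on }[t_0,t_1].
\end{equation}

\noindent\emph{Step 2}: We show that the controller exerts almost no impulse while the error moves inwards. Let $J$ be a connected component of $\{t\in[t_0,t_1]:w(t)<-\eps_h\}$. By \eqref{eq:sigma}, for large $h$,
\[
\dot\sigma\le-U-b\quad\text{on }J\cap\cL,\qquad b:=ch\sqrt{\log h}.
\]
So the solution cannot re-enter $\cL$ within $J$, and $J\cap\cL$ is empty or an interval on which $\sigma$ decreases. We use $\sigma$ as integration variable. Since $1/U\ge h-\sigma$,
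\begin{equation}\label{eq:key}
\begin{aligned}
\int_{J\cap\cL}U\,\d t&\le\int_{h/2}^h\frac{U\,\d\sigma}{U+b}
\le\int_0^h\frac{\d\sigma}{1+b(h-\sigma)}\\
&=\frac{\log(1+bh)}{b}\le C\eps_h.
\end{aligned}
\end{equation}
This has two consequences. First, for $t_0\le s<t\le t_1$,
\begin{equation}\label{eq:norebound}
w(t)\ge\min\{w(s),0\}-C(t-s)-C\eps_h.
\end{equation}
This is clear if $w(t)\ge-\eps_h$. Otherwise $t$ lies in a component $J$, and we integrate $\dot w\ge-C(1+U)$ from $\max\{s,\inf J\}$ to $t$.

Second, let $D_J:=\sup_J(-w-\eps_h)$. The components are disjoint, so $\sum_JD_J\le|w(t_0)|+\int|\dot w|\le C$. Therefore
\[
\int U\max\{-w,0\}\le\eps_h\!\int U+\frac Ch+\sum_JD_J\!\int_{J\cap\cL}\!U\le C\eps_h.
\]
By \eqref{eq:defect} we have $\ip{u}{\dot q}=-Uw+O((1+U)/h)$, and thus
\begin{equation}\label{eq:work}
\int_{t_0}^{t_1}\max\{\ip{u}{\dot q},0\}\,\d t\le C\eps_h.
\end{equation}

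\noindent\emph{Step 3}: We prove (ii) and (iii) on $[t_0,T)$ for any sequence $h\to\infty$ with $\|\dot q_h\|\le N$ on $[t_0,T]$. By \eqref{eq:bounds}, Helly's theorem and weak$^*$ compactness, a subsequence satisfies $y_h\to y$ uniformly, $\dot y_h\to\dot y$ almost everywhere, $d_h\to d$ weakly$^*$ and $U_h\,\d t\to\mu$ vaguely. The limit $\dot y$ has bounded variation.

By \eqref{eq:defect}, $u_h\,\d t\to-q\mu$ and $\int(1-\|q\|^2)\,\d\mu=0$. This gives (a), and passing to the limit in \eqref{eq:Sys} gives (b). On a compact set disjoint from $Z$, the function $k_h$ is bounded, and hence so is $\sigma_h$. This proves (iii). As $t_0\notin Z$, it also shows that $y$ has the correct initial velocity.

At $\tau\in Z$ the function $\|q\|^2$ is maximal, so $w(\tau+)\le0\le w(\tau-)$. By \eqref{eq:norebound}, $w(t)\ge\min\{w(s),0\}-C(t-s)$ for almost all $s<\tau<t$. Letting $s,t\to\tau$ yields $w(\tau+)\ge0$, which proves (c).

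\noindent\emph{Step 4}: We derive the velocity bound from (E). Let $E:=\frac12\ip{\dot q}{M(y)\dot q}$. With constants independent of $N$ and $h$, we have $\dot q=\phi\dot y+O(1)$ and $g=\phi p+O(1+\|\dot y\|)$. Hence (E) gives
\begin{align*}
\dot E&=\phi^2\big(\ip{\dot y}{Mp}+\tfrac12\ip{\dot y}{(M'\dot y)\dot y}\big)\\
&\quad+O(1+\|\dot y\|^2)+\phi\ip{u}{\dot q}\\
&\le c_0(1+E)+\phi\ip{u}{\dot q},
\end{align*}
where $c_0$ is independent of $N$ and $h$. Put
\[
\bar E:=(E(t_0)+2)\exp(c_0(T-t_0))
\]
and choose $N$ so that $E\le\bar E$ implies $\|\dot q\|<N$.

Suppose $\|\dot q\|\le N$ on $[t_0,t_1]$. For large $h$, \eqref{eq:work} gives $\int_{t_0}^t\phi\ip{u}{\dot q}\le1$ for all $t\le t_1$. Gronwall's lemma then yields $E\le\bar E$ on $[t_0,t_1]$. So $\|\dot q\|$ does not reach $N$ up to time $T$. By \eqref{eq:bounds} and \eqref{eq:compact}, the solution remains in a compact subset of its domain up to that time, and therefore exists on $[t_0,T]$. This proves (i). Step~3 and a diagonal argument in $T$ give (ii) and (iii).\hfill$\Box$
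\end{pf}

\begin{rem}
The operator $\oT$ need not be defined for discontinuous velocities, which is why $d$ appears as a weak limit. If $\oT$ extends continuously with respect to the convergence in (ii), then $d=f(\oT(y,\dot y))$. This covers bounded disturbances, delays in $y$, and internal dynamics given by a locally Lipschitz differential equation driven by $y$.

Inelastic motions can be non-unique for smooth forces. \cite{Bal00} proves uniqueness when the inertia, the force and a constraint function with non-vanishing gradient on the boundary are analytic. In the coordinate $q$, this applies if $f=0$, $\Gamma$ is constant and symmetric, and $p,\phi,\yr$ are analytic. In that case the whole family converges.
\end{rem}

Next we resolve the impacts at finite $h$.

\begin{thm}\label{Thm:Pulse}
Let (E) hold, and consider a subsequence as in Theorem~\ref{Thm:Limit}(ii).
\begin{itemize}
\item[(i)] For every impact time $\tau$, the set $\{\|u_h\|>\log h\}$ has components $(s_h,s_h')$ with $s_h,s_h'\to\tau$ and
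\begin{align*}
\int_{s_h}^{s_h'}\|u_h\|\,\d t&=\frac{v(\tau)}{\gamma(\tau)}+o(1),\\
\max_{[s_h,s_h']}\|u_h\|&=\big(2\phi(\tau)^2v(\tau)+o(1)\big)\,h^2,\\
w_h(s_h')&=-\big(\sqrt{\gamma(\tau)/2}+o(1)\big)\,\frac{\sqrt{\log h}}{h}.
\end{align*}
\item[(ii)] If $T>t_0$ is not an impact time, then, with $\sup\emptyset:=0$,
\[
h^{-2}\max_{[t_0,T]}\|u_h\|\to\sup_{t\in Z\cap[t_0,T]}2\phi(t)^2v(t).
\]
\item[(iii)] Suppose also that $f=0$ and $\phi,\yr\in W^{3,\infty}$, and let $\tau$ be an impact time with $a(\tau+)>0$. Then there are $\Delta,\eta>0$ such that $[\tau,\tau+\Delta]\subset Z$ and the following holds. For each $\tau'\in(\tau,\tau+\Delta)$ and large $h$, every subinterval of $[\tau',\tau+\Delta]$ of length $1/h$ contains a time at which $\|u_h\|$ differs from the density $a/(\phi\gamma)$ of $\mu$ by at least $\eta$.
\end{itemize}
\end{thm}

To leading order, the peak depends on the plant only through the impact speed, while the rebound does not depend on the impact speed at all. Part (iii) says that the input rings after the impact, although its local averages converge to the contact force.

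\begin{pf}
The estimates of the previous proof hold on every bounded interval. For an impact time $\tau$, write $\phi_0:=\phi(\tau)$, $\gamma_0:=\gamma(\tau)$ and $w_0:=w(\tau-)>0$.

\noindent\emph{Step 1}: We bound the peaks from above. Let $t_h\to t$ with $\sigma_h(t_h)\ge h/2$ and $\dot\sigma_h(t_h)\ge0$. Then $t\in Z$ by \eqref{eq:geo}. Since $\dot w_h\le C$, we have $\limsup w_h(t_h)\le w(s)+C(t-s)$ for almost all $s<t$. Hence $\limsup w_h(t_h)\le w(t-)$, and \eqref{eq:sigma} gives
\begin{equation}\label{eq:upper}
\limsup h^{-2}U_h(t_h)\le2\phi(t)^2v(t).
\end{equation}

\noindent\emph{Step 2}: We locate the pulse. As $w_0>0$, an interval $(\tau-c,\tau)$ is disjoint from $Z$. By a diagonal choice there are $\tau_h^-<\tau<\tau_h^+$ with $\tau_h^\pm\to\tau$ and
\[
U_h(\tau_h^-)<1,\qquad w_h(\tau_h^-)\to w_0,\qquad w_h(\tau_h^+)\to0.
\]
Let $s_h\le\tau_h^+$ be the first time after $\tau_h^-$ at which $U_h=\log h$ or $w_h=w_0/2$. By \eqref{eq:sigma}, $\dot\sigma_h\ge ch^2$ on $[\tau_h^-,s_h]\cap\cL$, so this set has measure $O(1/h)$. Therefore $\int_{\tau_h^-}^{s_h}U_h\to0$, and \eqref{eq:w} gives $w_h(s_h)\to w_0$. It follows that $U_h(s_h)=\log h$ and $\dot\sigma_h(s_h)>0$.

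Let $s_h'$ be the next time with $U_h=\log h$. By \eqref{eq:bounds}, it exists and $s_h'-s_h\le C/\log h$.

\noindent\emph{Step 3}: We reduce the pulse to a linear equation. All $o(1)$ terms in this step are uniform on $[s_h,s_h']$. There we have $h-\sigma_h\le1/\log h$ and, by \eqref{eq:w},
\begin{equation}\label{eq:wpulse}
\dot w_h=-(\phi_0\gamma_0+o(1))\,U_h.
\end{equation}
So $x:=-hw_h$ can serve as independent variable. It runs from $x_1=-(w_0+o(1))h$ to $x_2:=-hw_h(s_h')$. From $\dot\sigma_h(s_h')\le0$ and \eqref{eq:sigma} we obtain $x_2\ge-C$.

Put $z:=h/U_h$. Since $1/U=h^2/\sigma-\sigma$, we have
\begin{equation}\label{eq:invU}
\tfrac{\d}{\d t}(1/U)=-(1+h^2/\sigma^2)\,\dot\sigma.
\end{equation}
Together with \eqref{eq:sigma} and \eqref{eq:wpulse}, this gives almost everywhere
\begin{gather*}
\frac{\d z}{\d x}=A(x)+B(x)z,\qquad z(x_1)=z(x_2)=\frac{h}{\log h},\\
A=\frac{2}{\phi_0\gamma_0}+o(1),\qquad B=\Big(\frac4{\gamma_0}+o(1)\Big)x+O(1).
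\end{gather*}
On $[x_1,x_1+1]$ we have $B=-(4w_0/\gamma_0+o(1))h$. Variation of constants yields
\[
z(x_1+1)=\frac{1+o(1)}{2\phi_0w_0h}.
\]
At this point $U_h=(2\phi_0w_0+o(1))h^2$. With \eqref{eq:upper}, this proves the formula for the height.

Extend $B$ by $4x/\gamma_0$ outside $[x_1,x_2]$ and set
\[
\Phi(x):=\int_0^xB=\Big(\frac2{\gamma_0}+o(1)\Big)x^2+O(|x|).
\]
Then
\[
\frac{h}{\log h}\,\mathrm e^{-\Phi(x_2)}=\frac{h}{\log h}\,\mathrm e^{-\Phi(x_1)}+\int_{x_1}^{x_2}A\,\mathrm e^{-\Phi}\,\d x.
\]
The first term on the right tends to zero, because $\Phi(x_1)\ge ch^2$. The integral lies between two positive constants, because $x_1\to-\infty$ and $x_2\ge-C$. Hence $\Phi(x_2)=(1+o(1))\log h$. As $x_2\ge-C$, this forces
\[
x_2=(1+o(1))\sqrt{\gamma_0(\log h)/2},
\]
which is the formula for $w_h(s_h')$. Integrating \eqref{eq:wpulse} gives the formula for $\int\|u_h\|$ and completes (i).

The lower bound in (ii) follows from (i). For the upper bound, let $t_h$ maximize $U_h$ on $[t_0,T]$. Either $U_h(t_h)\le1/h$, or $t_h\in\cL$, $t_h>t_0$ and $\dot\sigma_h(t_h)\ge0$. In the second case \eqref{eq:upper} applies to every convergent subsequence of $(t_h)$.

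\noindent\emph{Step 4}: We prove (iii). Choose $\Delta$ so small that $a>0$ on $(\tau,\tau+\Delta]$. A gap of $Z$ starting at $s\in[\tau,\tau+\Delta)$ would begin with $w(s+)=0$ and $\dot w=a>0$, which contradicts $\|q\|\le1$. So $[\tau,\tau+\Delta]\subset Z$.

Let $I_h:=[s_h',\tau+\Delta]$, $\lambda:=a_h/(\phi\gamma_h)$ and $\lambda_0:=a(\tau+)/(\phi_0\gamma_0)$. By (i) and \eqref{eq:mu}, the pulse carries the whole atom of $\mu$ at $\tau$. Thus $\limsup\int_{I_h}U_h\le\mu((\tau,\tau+\Delta])$, and the variation of $\dot q_h$ on $I_h$ is small for small $\Delta$ and large $h$. Given $\eta\in(0,\lambda_0/4)$, we may therefore assume that $\gamma_h\ge\gamma_0/2$ and $|\lambda-\lambda_0|\le\eta$ on $I_h$, and that the density of $\mu$ is within $\eta$ of $\lambda_0$ on $(\tau,\tau+\Delta]$. The constants below do not depend on $\eta$ or $\Delta$.

Dropping the index $h$, define on $I_h$
\[
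P:=\frac{\dot\sigma+U}{h},\qquad H:=\frac{P^2}{2}+\phi^2\gamma\Big(\frac\lambda U-1-\log\frac\lambda U\Big),
\]
with $H:=\infty$ where $U=0$. Where $H<1$, we have $c\le U\le C$ and $\sigma=h+O(1)$, and \eqref{eq:sigma} gives $w=O(1/h)$. Consequently $\dot k$ and $\dot\theta$ are $O(h)$, while $\dot\nu$, $\ddot e$, $\dot w$, $\dot\gamma$ and $\dot\lambda$ are $O(1)$. The bound on $\dot\lambda$ uses the additional assumptions in (iii). Differentiating the inner product in \eqref{eq:sigmaexact}, where $\dot\xi-u=-\xi$, and using \eqref{eq:w} and \eqref{eq:invU}, we obtain
\begin{align*}
\dot P&=2\phi h\dot w+O(1)=2h\phi^2\gamma(\lambda-U)+O(1),\\
\tfrac{\d}{\d t}(1/U)&=-2hP+O(1).
\end{align*}
The terms of order $h$ cancel in $\dot H$, so $|\dot H|\le C$ almost everywhere on $\{H<1\}$. Since $U(s_h')=\log h$, we have $H(s_h')>1$. Hence $H\ge1/2$ on $I_h$ if $\Delta$ is small.

Suppose $|U-\lambda_0|\le2\eta$ on a subinterval of $I_h$ of length $1/h$. By \eqref{eq:invU} and the mean value theorem, $|P|\le C\eta+C/h$ at some point of it. There $H\le C(\eta+1/h)^2$, which is less than $1/2$ for small $\eta$ and large $h$. This contradiction proves (iii).\hfill$\Box$
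\end{pf}

By \citet[Thm.~2]{SB26}, the closed loop has global solutions whenever $p$ is linear and $\Gamma$ is constant with positive definite symmetric part. The limit is more demanding.

\begin{thm}\label{Thm:Sym}
Consider $\ddot y=\Gamma u$ with constant $\Gamma$ and $\Gamma+\Gamma^\top$ positive definite. Let $t_0=0$, $\phi=1$, $\yr=0$ and $\xi^0=0$. If $\Gamma\ne\Gamma^\top$, then there are initial data and $T>0$ such that
\[
\max_{[0,T]}\|\dot y_h\|\to\infty\qquad\text{as }h\to\infty.
\]
Hence, for these systems, Theorem~\ref{Thm:Limit}(i) holds for all initial data if and only if $\Gamma$ is symmetric.
\end{thm}

\begin{pf}
\emph{Step 1}: We reduce to $m=2$. There is an invariant plane on which $\Gamma$ is not self-adjoint. Indeed, a non-real eigenvalue or a non-trivial Jordan block provides one. Otherwise $\Gamma$ is diagonalizable over $\R$, and two eigenvectors for different eigenvalues are not orthogonal. We then take their span.

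By uniqueness, closed-loop solutions starting in this plane remain in it. With a suitable orientation, $\Gamma y=Sy-\kappa y^\perp$ on the plane, where $S$ is symmetric positive definite, $\kappa>0$, and $\perp$ denotes rotation by $\pi/2$.

\noindent\emph{Step 2}: We show that inelastic motions blow up. Fix a unit vector $n$. Take $\dot y(0)=\Gamma n+n^\perp$ and $y(0)=n-\tau\dot y(0)$, with $\tau>0$ so small that $\|y(0)\|<1$. Any inelastic motion first meets the unit circle at time $\tau$, and $\dot y(\tau+)=n^\perp$ by \eqref{eq:jump}. It then stays on the circle, since free motion along a tangent does not enter the open disc.

Write $\dot y=\alpha y^\perp$ for $t>\tau$. By \eqref{eq:mu}, $\ddot y=-\alpha^2\Gamma y/\gamma$, so
\[
\dot\alpha=\frac{\alpha^2}{\gamma}\big(\kappa-\ip{y^\perp}{Sy}\big),\qquad \dot\gamma=2\alpha\ip{y^\perp}{Sy}.
\]
Thus $\beta:=\alpha\sqrt\gamma$ satisfies $\beta(\tau+)>0$ and
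\[
\dot\beta=\kappa\gamma^{-3/2}\beta^2\ge\kappa\|S\|^{-3/2}\beta^2.
\]
No inelastic motion exists on $[0,T)$ if $T>\tau+\|S\|^{3/2}/(\kappa\beta(\tau+))$. If $\dot y_h$ were bounded on $[0,T]$ along some sequence $h\to\infty$, Step~3 in the proof of Theorem~\ref{Thm:Limit} would produce one. This proves the first claim. For symmetric $\Gamma$, condition (E) holds and Theorem~\ref{Thm:Limit} applies.\hfill$\Box$
\end{pf}

\section{Applications}

\subsection{Higher relative degree}

For $r\ge3$, \cite{SB26} consider
\[
y^{(r)}=\sum_{i=1}^{r-1}R_iy^{(i)}+f\big(\oT(y,\dots,y^{(r-1)})\big)+\Gamma u,
\]
where $R_i$ and $\Gamma$ are constant and a bound on $y$ again implies a bound on $\oT$. With $\xi_r:=u$ and $\vartheta>0$, their controller is
\begin{gather*}
\dot\xi_i=-(r-i)\xi_i+\xi_{i+1}\quad(1\le i<r),\\
\theta_1=\xi_1+\frac{e}{1-\phi^2\|e\|^2},\qquad
u=\frac{-\vartheta\,\theta_{r-1}}{\hat\theta_{r-1}^2-\|\theta_{r-1}\|^2},\\
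\theta_i=\xi_i+\frac{\theta_{i-1}}{\hat\theta_{i-1}^2-\|\theta_{i-1}\|^2}\quad(2\le i<r).
\end{gather*}
Their Theorem~2 states that solutions starting in $\{\phi\|e\|<1,\ \|\theta_i\|<\hat\theta_i\}$ are global and remain there. We initialize the filters so that all $\theta_i(t_0)=0$. These initial values do not depend on the parameters. Let $\chi(s):=(s+1)\cdots(s+r-2)$.

\begin{cor}
Let $\Gamma$ be symmetric positive definite, and let $\phi,\yr$ be as in Section~2.2. Every sequence of parameters with $\hat\theta_1\to\infty$ and $\hat\theta_2\to0$ has a subsequence with the following properties. The outputs converge locally uniformly to a function whose velocity has locally bounded variation and obeys \eqref{eq:jump}. The inputs converge in the sense of distributions on $(t_0,\infty)$ to $-\chi(\frac{\d}{\d t})(q\mu)$, where $\mu\ge0$ is concentrated on $Z$. In particular, the limit input vanishes while the error is inside the funnel.
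\end{cor}

\begin{pf}
The filter equations give $u=\chi(\frac{\d}{\d t})\xi_2$. Division with remainder yields
\[
s^rI-\textstyle\sum_iR_is^i=\chi(s)(s^2I-A_1s-A_0)+Q(s)
\]
with $\deg Q<\deg\chi$. Then $\zeta:=\ddot y-A_1\dot y-A_0y-\Gamma\xi_2$ solves
\[
\chi(\tfrac{\d}{\d t})\zeta=f(\oT(y,\dots,y^{(r-1)}))-Q(\tfrac{\d}{\d t})y.
\]
The transfer functions $1/\chi$ and $Q/\chi$ are stable and strictly proper, and the initial values are fixed. So $\zeta$ is bounded independently of the parameters. With
\[
\tilde u:=\frac{-\theta_1}{\hat\theta_1^2-\|\theta_1\|^2}=\xi_2-\theta_2
\]
we obtain
\begin{align*}
\ddot y&=A_0y+A_1\dot y+(\zeta+\Gamma\theta_2)+\Gamma\tilde u,\\
\dot\xi_1-\tilde u&=\theta_2-(r-1)\xi_1.
\end{align*}
The proof of Theorem~\ref{Thm:Limit} uses $d_h$ only through its uniform bound, and the filter equation only through \eqref{eq:filter}. It therefore applies to $(y,\xi_1,\tilde u)$ with $h=\hat\theta_1$. Finally, $\xi_2=\tilde u+\theta_2\to-q\mu$ in distributions, because $\|\theta_2\|<\hat\theta_2\to0$.\hfill$\Box$
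\end{pf}

\subsection{Control effort}

The peaks diverge, but the integral of the input stays bounded. For the scalar double integrator the bound has the best possible constant.

\begin{cor}
Let $m=1$, let $\phi$ and $\Gamma>0$ be constant, and let $\ddot y=d(t)+\Gamma u$ with $d\in L^\infty$. Put $F:=d-\ddot y_{\mathrm{ref}}$. Then, for all $T>t_0$,
\[
\limsup_{h\to\infty}\ \Gamma\int_{t_0}^T|u_h|\,\d t\le|\dot e(t_0)|+\int_{t_0}^T|F|\,\d t.
\]
\end{cor}

\begin{pf}
By Theorem~\ref{Thm:Limit}(ii), it suffices to bound $\Gamma\mu([t_0,T])$ for every inelastic motion. By \eqref{eq:mu}, the non-atomic part of $\Gamma\mu$ is $|F|\mathbf 1_Z\,\d t$. Each impact time $t$ ends an interval $(s,t)$ disjoint from $Z$, with $s\in Z$ or $s=t_0$. It contributes $|\dot e(t-)|\le|\dot e(s+)|+\int_s^t|F|$, and $\dot e(s+)=0$ if $s\in Z$. Summing over these disjoint intervals proves the claim.\hfill$\Box$
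\end{pf}

The last integral is the effort of exact inversion, $\Gamma u=-F$, which requires knowledge of $d$ and $\Gamma$. No controller achieves a factor below one in front of it for all $F$ and $T$. To see this, take $F=1$. Any error in the funnel has $|\dot e|\le2/\phi$ somewhere in $[T-1,T]$, so $\Gamma\int_{t_0}^T|u|\ge T-O(1)$.

\subsection{The pendulum}

The example of \cite{DSB25} is $\ddot y+2\sin y=2u$, with $\yr(t)=\frac12\cos t$ and $\phi(t)=2t-t^2/10$ for $t\le10$. Since $\phi(0)=0$, we start at some $t_0\in(0,1)$ with $y=\dot y=0$.

In the limit, the pendulum rests until $\phi(t)|\cos t|=2$, which first happens at $\tau\approx2.125$. There $\phi(\tau)\approx3.80$, $v(\tau)\approx0.534$ and $\gamma(\tau)=2$. By Theorem~\ref{Thm:Pulse}, the input has a pulse near $\tau$ with asymptotic height about $15.4\,\hat\theta^2$ and area about $0.267$. These numbers come from the formulas and not from a simulation.

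\section{Conclusion}

Under the energy condition and for $\phi\in W^{2,\infty}$, a large parameter $\hat\theta$ makes the funnel controller with input filter act as an inelastic wall, without a model or a velocity measurement. In this regime the input peaks are impacts, and their height is asymptotically $2\phi^2v\hat\theta^2$. Our results are asymptotic, concern bounded time intervals and, unless the limit motion is unique, hold along subsequences. Convergence rates for the trajectories and the behaviour on unbounded time intervals remain open.

\small
\begin{thebibliography}{99}
\bibitem[Ambrosio et~al.(2000)]{AFP00}
Ambrosio, L., Fusco, N., and Pallara, D. (2000). \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press.
\bibitem[Ballard(2000)]{Bal00}
Ballard, P. (2000). The dynamics of discrete mechanical systems with perfect unilateral constraints. \emph{Arch. Ration. Mech. Anal.}, 154, 199--274.
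\bibitem[Berger et~al.(2025)]{BIR25}
Berger, T., Ilchmann, A., and Ryan, E.P. (2025). Funnel control -- a survey. \emph{Annu. Rev. Control}, 60, 101024.
\bibitem[Berger and Reis(2018)]{BR18}
Berger, T. and Reis, T. (2018). The funnel pre-compensator. \emph{Int. J. Robust Nonlinear Control}, 28, 4747--4771.
\bibitem[Delimpaltadakis et~al.(2024)]{DCH24}
Delimpaltadakis, G., Cort\'es, J., and Heemels, W.P.M.H. (2024). Continuous approximations of projected dynamical systems via control barrier functions. arXiv:2403.00447.
\bibitem[Dennstädt et~al.(2025)]{DSB25}
Dennstädt, D., Schaa, J., and Berger, T. (2025). Funnel control with input filter for nonlinear systems of relative degree two. arXiv:2512.17806.
\bibitem[Gkesoulis et~al.(2026)]{GPK26}
Gkesoulis, A.K., Psillakis, H.E., Karras, G.C., Bechlioulis, C.P., and Valavanis, K.P. (2026). On prescribed performance differentiation and output-feedback tracking control of uncertain Euler--Lagrange systems. arXiv:2611.35947.
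\bibitem[Ilchmann and Ryan(2009)]{IR09}
Ilchmann, A. and Ryan, E.P. (2009). Performance funnels and tracking control. \emph{Int. J. Control}, 82, 1828--1840.
\bibitem[Ilchmann et~al.(2002)]{IRS02}
Ilchmann, A., Ryan, E.P., and Sangwin, C.J. (2002). Tracking with prescribed transient behaviour. \emph{ESAIM Control Optim. Calc. Var.}, 7, 471--493.
\bibitem[Ilchmann et~al.(2007)]{IRT07}
Ilchmann, A., Ryan, E.P., and Townsend, P. (2007). Tracking with prescribed transient behavior for nonlinear systems of known relative degree. \emph{SIAM J. Control Optim.}, 46, 210--230.
\bibitem[Lanza et~al.(2026)]{LKD26}
Lanza, L., Köhler, J., Dennstädt, D., Berger, T., and Worthmann, K. (2026). A model-free approach to control barrier functions for higher-order systems. arXiv:2606.04790.
\bibitem[Maury(2007)]{Mau07}
Maury, B. (2007). A gluey particle model. \emph{ESAIM Proc.}, 18, 133--142.
\bibitem[Monteiro Marques(1993)]{MM93}
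Monteiro Marques, M.D.P. (1993). \emph{Differential Inclusions in Nonsmooth Mechanical Problems}. Birkhäuser.
\bibitem[Moreau(1985)]{Mor85}
Moreau, J.J. (1985). Standard inelastic shocks and the dynamics of unilateral constraints. In \emph{Unilateral Problems in Structural Analysis}, 173--221. Springer.
\bibitem[Paoli and Schatzman(1993)]{PS93}
Paoli, L. and Schatzman, M. (1993). Mouvement \`a un nombre fini de degr\'es de libert\'e avec contraintes unilat\'erales: cas avec perte d'\'energie. \emph{RAIRO Mod\'el. Math. Anal. Num\'er.}, 27, 673--717.
\bibitem[Paoli and Schatzman(2001)]{PS01}
Paoli, L. and Schatzman, M. (2001). Penalty approximation for non smooth constraints in vibroimpact. \emph{J. Differential Equations}, 177, 375--418.
\bibitem[Paul and Jagtap(2026)]{PJ26}
Paul, C.K. and Jagtap, P. (2026). Velocity-free funnel control of Euler--Lagrange systems: an artificial-delay approach. arXiv:2611.16707.
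\bibitem[Schaa and Berger(2026)]{SB26}
Schaa, J. and Berger, T. (2026). Funnel control with input filter for nonlinear systems with arbitrary relative degree. arXiv:2605.19777.
\bibitem[Schatzman(2001)]{Sch01}
Schatzman, M. (2001). Penalty method for impact in generalized coordinates. \emph{Phil. Trans. R. Soc. Lond. A}, 359, 2429--2446.
\end{thebibliography}
\end{document}
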